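# Sharp Privacy Thresholds for Valid Online Conformal Prediction via Binary Inquiries

Claude

*Autonomous unpublished manuscript*

## Abstract

On an exchangeable stream, the errors of a smoothed conformal predictor are independent Bernoulli($\alpha$) variables. Existing online methods under local differential privacy (LDP) control only the average of the errors. We determine when the full guarantee is attainable under $\epsilon$-LDP by a predictor whose sets converge to the oracle set. It is attainable if and only if $\epsilon\ge\epsilon_*(\alpha)$, for an explicit threshold with $\epsilon_*(0.1)\approx4.04$. For every $\epsilon$, we also find the smallest $a$ such that the errors can be dominated by independent Bernoulli($a$) variables. This level equals $\alpha$ exactly when $\epsilon$ reaches a second threshold, about $3.07$ for $\alpha=0.1$. The impossibility results are non-asymptotic and cover all sequentially interactive mechanisms. The matching predictors ask each user one randomized binary question. In particular, a server can make its errors exactly independent although it sees user data only through noise. By contrast, consistent conformal p-values cannot be independent and uniform at any finite privacy budget.

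## 1 Introduction

The founding theorem of online conformal prediction (CP) describes the joint law of the errors. On an exchangeable stream, a smoothed conformal predictor errs with probability $\alpha$ in each round, independently across rounds [Vovk, 2002]. The number of errors in any fixed set of rounds is therefore exactly binomial. Vovk et al. [2005] call this *exact validity*. They distinguish it from *conservative validity*, where the errors are dominated by independent coins, and from *asymptotic validity*, where only the limiting error frequency is controlled. Adaptive methods [Gibbs and Candès, 2021, Podkopaev et al., 2024] give up the first two properties and obtain the third on arbitrary streams.

Private CP has concentrated on marginal or average coverage. Angelopoulos et al. [2022], Cho and Awan [2026] and Wu et al. [2026] treat a single prediction made by a trusted curator. In the local model, Penso et al. [2025] calibrate on a batch and obtain coverage up to a slack with high probability, and Liu et al. [2023] estimate quantiles online from randomized comparisons.

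The closest work, and our starting point, is that of Zhang et al. [2025]. Their server asks each arriving user one randomized binary question and updates its threshold from the answer. They state an asymptotic coverage guarantee and leave non-asymptotic guarantees open. Related work bounds the average coverage error under label noise [Xi et al., 2025] or corrupted feedback [Wang et al., 2026]. To our knowledge, it was not known at any finite $\epsilon$ whether a consistent locally private predictor can be exactly or conservatively valid.

This paper settles both questions for every $\alpha$ and $\epsilon$, in the setting of a fixed non-conformity score. The contributions are as follows.

- We prove a **necessary and sufficient condition for exact validity** (Theorem 3.1). When it holds, the errors have the same joint law as without privacy, from the first round on.
- We find the **best conservative level at every budget**, in closed form (Theorem 3.2).
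- We show that **binary inquiries are optimal** for both tasks. No other local mechanism lowers either threshold (Theorem 3.3).
- We deduce that **independent uniform p-values are incompatible with consistency** at every finite budget (Corollary 4.1).

The proofs borrow several tools. Our balance equation for independence is of the type behind Burke's theorem for queues [Burke, 1956, Kelly, 1979]. We use finite-state Bernoulli factories [Mossel and Peres, 2005, Morina et al., 2022] and exact sampling through the Markov chain tree theorem [Lovász and Winkler, 1995, Crank and Fill, 2002]. The conservative predictor uses a one-sided sequential test in the style of Wald [1945]. The lower bound uses the extremality of randomized response [Kairouz et al., 2016].

## 2 Preliminaries

### 2.1 Differential privacy

**Definition 2.1** (LDP, Kasiviswanathan et al. [2011]). A randomizer $Q$ is $\epsilon$-LDP if $Q(B\mid o)\le e^\epsilon Q(B\mid o')$ for all records $o,o'$ and all measurable sets $B$ of messages.

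We consider pure LDP with $0<\epsilon<\infty$, and all spaces are standard Borel. Write
$$\delta=\frac1{1+e^\epsilon},\qquad r=1-2\delta .$$
Randomized response [Warner, 1965] flips a bit with probability $\delta$ and is $\epsilon$-LDP. The number $r$ is the response rate of Zhang et al. [2025].

### 2.2 Problem formulation

User $t$ holds a record $(X_t,Y_t)$ with score $S_t=S(X_t,Y_t)\in\mathbb R$. A law $P$ of the records is *continuous* if its score distribution function $F$ is continuous. We assume that such a law exists.

An *$\epsilon$-LDP predictor* works as follows. In round $t$, the server uses earlier messages and its own randomness to choose a threshold $q_t\in[-\infty,\infty]$ and an arbitrary $\epsilon$-LDP randomizer $Q_t$. It publishes
$$\hat C_t(x)=\{y:S(x,y)\le q_t\}$$
and receives $Z_t\sim Q_t(\cdot\mid X_t,Y_t)$. The error of the round is $E_t=\mathbb I\{S_t>q_t\}$.

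**Definition 2.2.** Fix $\alpha\in(0,1)$. A predictor is

- *exactly valid* if, for i.i.d. records from any law, $E_1,E_2,\dots$ are i.i.d. Bernoulli($\alpha$);
- *$a$-conservative* if, for i.i.d. records from any law, the errors can be coupled with i.i.d. Bernoulli($a$) variables $\xi_t$ so that $E_t\le\xi_t$ for all $t$;
- *consistent* if, for i.i.d. records from any continuous law, $F(q_t)\to1-\alpha$ in probability.

By de Finetti's theorem, the first two properties extend to infinite exchangeable streams.

An *idle round* uses a fresh coin to set $q_t=-\infty$ with probability $\alpha$ and $q_t=+\infty$ otherwise. The coin is then forgotten, and the user may still be asked a question. A predictor that always idles is exactly valid but useless. Consistency rules it out.

## 3 Algorithm and main results

Let $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and put
$$c=\delta+r\alpha,\qquad D_0=\mathrm{kl}(c,\delta),\qquad D_1=\mathrm{kl}(c,1-\delta).$$
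Here $c$ is the probability that randomized response reports an error at the oracle threshold.

**Theorem 3.1.** *A consistent, exactly valid $\epsilon$-LDP predictor exists if and only if*
$$(1-e^{-\epsilon})\,\min\{(1-\alpha)e^{D_0},\ \alpha e^{D_1}\}\ \ge\ 1. \tag{1}$$

**Theorem 3.2.** *Let $a\in(0,1)$. A consistent, $a$-conservative $\epsilon$-LDP predictor exists if and only if*
$$a\ \ge\ \max\{\alpha,\ e^{-D_1}\}. \tag{2}$$

Both $D_0$ and $D_1$ are continuous in $\epsilon$, nondecreasing by data processing, and range from $0$ to $\infty$. Hence (1) holds on a half-line $\epsilon\ge\epsilon_*(\alpha)$. Likewise, (2) with $a=\alpha$ holds on a half-line $\epsilon\ge\epsilon_c(\alpha)$. Since $D_1<\epsilon$,
$$\log(1/\alpha)<\epsilon_c(\alpha)<\epsilon_*(\alpha)<\infty .$$

Necessity follows from a stronger, non-asymptotic statement.

**Theorem 3.3.** *Suppose that an $\epsilon$-LDP predictor is exactly valid and (1) fails, or that it is $a$-conservative with $a<e^{-D_1}$. Then there is $\kappa>0$, depending only on $\alpha$, $\epsilon$ and $a$, such that for every continuous law and every $T\ge1$,*
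$$\frac1T\sum_{t=1}^T\mathbb E\,|F(q_t)-(1-\alpha)|\ \ge\ \kappa .$$

*Proof outline.* A population lying entirely above the oracle threshold imitates the usual transcript with probability about $e^{-TD_1}$. A consistent predictor then errs almost always, which validity permits only with probability about $a^T$. Exact validity is a polynomial identity in the data law, so it also holds for signed laws. Under LDP, mildly signed laws still give nonnegative weights to transcripts, and this produces the factor $1-e^{-\epsilon}$. The full proof is in Appendix A.1. $\square$

For sufficiency, the only access to a user is through the inquiry of Liu et al. [2023] and Zhang et al. [2025].

> **Algorithm 1: Binary inquiry at threshold $q$**
> 1. The user computes $b=\mathbb I\{S>q\}$.
> 2. The user returns $L=b$ with probability $1-\delta$, and $L=1-b$ otherwise.

We first work with a fixed *pilot* threshold $q$, whose miscoverage $p=P(S>q)$ is unknown. A *calibrator* sees only answers to inquiries at $q$, and has two phases.

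- *Preparation* reads an almost surely finite number of answers and produces an initial state. The number of answers read must be independent of that state.
- *Running* continues indefinitely. In each round it issues a threshold from $\{-\infty,q,+\infty\}$ and reads one answer.

A calibrator is *exactly valid*, or *$a$-conservative*, if its running errors have that property for every $p\in[0,1]$. It is *$\eta$-efficient* if there is a nonempty open interval $I\subset(\alpha-\eta,\alpha+\eta)\cap(0,1)$ such that, for $p\in I$, each running round issues $q$ with probability at least $1-\eta$.

> **Algorithm 2: Gated calibrator**
>
> **Input:** $\eta\in(0,1)$ and $0<\gamma<\min\{\alpha,\eta\}/2$. Set
> $$v_0=\frac{\log(2/\eta)}{8r\gamma},\qquad n=\Big\lceil \frac{2\max\{\log(2/\eta),\,2\epsilon(v_0+1)\}}{r^2\gamma^2}\Big\rceil .$$
> 1. *Preparation.* Read $n$ answers. Open the gate if their mean is at most $c-r\gamma/2$.
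> 2. *Running, gate closed.* Always issue $+\infty$.
> 3. *Running, gate open.* Issue $q$ and track $V_t=\sum_{s\le t}(L_s-c)$. After the first round with $V_t>v_0$, always issue $+\infty$.

**Proposition 3.4.** *Under (2), Algorithm 2 is $a$-conservative and $\eta$-efficient.*

*Proof outline.* A supermartingale bounds the likelihood ratio of every error pattern against independent coins, uniformly in time. The gate offsets this bound. See Appendices A.2 and A.3. $\square$

The next result is the main construction.

**Proposition 3.5.** *Under (1), for every $\eta>0$ there is a finite-state calibrator that is exactly valid and $\eta$-efficient.*

*Proof outline.* The server keeps a counter $x$ whose law is proportional to $z(p)^{-x}$, for a suitable polynomial $z$. Suppose that a step changes the counter by $d$, and that
$$\mathbb E[z(p)^d;\,E=1]=\alpha,\qquad \mathbb E[z(p)^d;\,E=0]=1-\alpha .$$
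Away from the ends of its range, the new counter then has the same law and is independent of the error. Condition (1) yields a version of these equations with inequalities. Rare repair steps fill the gaps exactly, and two extra nodes handle the ends. The full proof is in Appendix A.4. $\square$

> **Algorithm 3: Valid private online conformal prediction**
>
> **Input:** for each $k\ge2$, a $(1/k)$-efficient calibrator with interval $I_k$.
>
> Each round $t$ is independently a *background* round with probability $t^{-1/2}$.
> 1. In a background round, idle and pass the user to the current job. Job $k$ searches for a pilot with miscoverage in $I_k$ and then prepares calibrator $k$. Job $k+1$ follows.
> 2. In any other round, advance the most recently prepared calibrator by one running round. If there is none, idle.

**Proposition 3.6.** *With the search specified in Appendix A.5, Algorithm 3 is $\epsilon$-LDP and consistent. It is exactly valid if all its calibrators are. It is $a$-conservative if all its calibrators are and $a\ge\alpha$.*

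*Proof of Theorems 3.1 and 3.2.* Propositions 3.4–3.6 give sufficiency. Theorem 3.3 gives the necessity of (1) and of $a\ge e^{-D_1}$. Finally, consistency implies $\Pr(E_t=1)\to\alpha$, so $a\ge\alpha$ is necessary. $\square$

## 4 Extension to p-values and finite exchangeable sequences

Without privacy, smoothed conformal p-values are i.i.d. uniform and approach the oracle p-values $1-F(S_t)$. This is the basis of conformal test martingales [Vovk et al., 2005]. In the private analogue, the server publishes a non-increasing function $G_t$ computed from earlier messages, and the p-value of user $t$ is $G_t(S_t)$.

**Corollary 4.1.** *Let $\epsilon<\infty$, and suppose that the variables $G_t(S_t)$ are i.i.d. uniform under every continuous law. Then there is no continuous law under which $G_t(S_t)-(1-F(S_t))\to0$ in probability.*

*Proof.* Take $\alpha<e^{-\epsilon}<e^{-D_1}$. Up to its endpoint, the set $\{G_t>\alpha\}$ has the form $\{S\le q_t\}$. These sets have i.i.d. Bernoulli($\alpha$) errors under all continuous laws, which are the only laws used to prove Theorem 3.3. The stated convergence would give $\mathbb E|F(q_t)-(1-\alpha)|\to0$, contradicting that theorem. $\square$

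**Corollary 4.2.** *The errors $E_1,\dots,E_T$ of an exactly valid predictor are i.i.d. Bernoulli($\alpha$) whenever the first $T$ records are exchangeable.*

*Proof.* Fix records $o_1,\dots,o_T$ and an error pattern with $k$ ones. Apply exact validity to the law with mass $\theta_i$ at $o_i$. The probability of the pattern is a homogeneous polynomial of degree $T$ in $\theta$, and it equals $\alpha^k(1-\alpha)^{T-k}(\sum_i\theta_i)^T$. Comparing the coefficients of $\theta_1\cdots\theta_T$ proves the claim for a uniformly random ordering of the $o_i$. Every exchangeable law is a mixture of such orderings. $\square$

## 5 Numerical values

The tables below evaluate (1) and (2). They are not simulation results.

**Table 1: The two privacy thresholds.**

| $\alpha$ | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| Conservative validity, $\epsilon_c(\alpha)$ | 3.07 | 3.50 | 4.77 |
| Exact validity, $\epsilon_*(\alpha)$ | 4.04 | 4.70 | 6.28 |

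**Table 2: The best conservative level for $\alpha=0.1$, at the budgets used by Zhang et al. [2025].**

| $\epsilon$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| Smallest $a$ | 0.906 | 0.687 | 0.289 | 0.107 |

All four budgets lie below $\epsilon_c(0.1)$. At these budgets no consistent predictor, whatever its mechanism, is exactly or conservatively valid at the nominal level.

## 6 Conclusion and limitations

Exact and conservative validity each survive local privacy precisely from an explicit budget upward, and one randomized bit per user attains both thresholds.

The results have four limitations.

1. The predictor of Theorem 3.1 is an existence result. We prove no rate of convergence, and its number of states grows over time.
2. Both predictors issue trivial sets, with a probability that tends to zero under continuous laws.
3. The lower bound concerns pure LDP and sublevel sets of a fixed score. Non-nested sets or approximate privacy may lead to different thresholds.
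4. We assume exchangeability. Some assumption is needed: if an unbounded score can be chosen arbitrarily, then $\Pr(E_t=1)\le a$ forces $q_t=+\infty$ with probability at least $1-a$.

## Appendix A: Proofs

The index $j\in\{0,1\}$ denotes the value of an error. We write $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$, and define $a_j$ and $p_j$ in the same way. Since $1/(1-e^{-\epsilon})=(1-\delta)/r$, condition (1) reads
$$\alpha_je^{D_j}\ge(1-\delta)/r,\qquad j=0,1. \tag{3}$$

### A.1 Proof of Theorem 3.3

Fix a continuous law $P$ and $q^*$ with $F(q^*)=1-\alpha$. Let $P_0$ and $P_1$ be $P$ conditioned on $\{S\le q^*\}$ and $\{S>q^*\}$, respectively. Fix $j$, $w\in(0,1)$ and $0\le\beta<1/(e^\epsilon-1)$. Define the signed measure
$$\mu=(1+\beta)P_j-\beta P_{1-j}.$$

**Step 1: a consequence of validity.** Let
$$\Psi(\beta)=\int\mathbb E\big[w^{\#\{t\le T:\,E_t\ne j\}}\mid o_1,\dots,o_T\big]\,d\mu^{\otimes T}.$$
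This expression is a polynomial in $\beta$, and $\mu$ is a continuous probability law when $\beta\in[-1,0]$. Exact validity therefore gives $\Psi(\beta)=(\alpha_j+w\alpha_{1-j})^T$ for all real $\beta$.

For an $a$-conservative predictor, take $j=1$ and $\beta=0$. The integrand is increasing in the errors, so $\Psi(0)\le(a+w(1-a))^T$. Writing $\bar a=\alpha_j$ in the first case and $\bar a=a$ in the second, we have
$$\Psi(\beta)\le(\bar a+w)^T. \tag{4}$$

**Step 2: change of measure.** Given the past, let $f_t(\cdot,o)\in[e^{-\epsilon},e^\epsilon]$ be a jointly measurable density of $Q_t(\cdot\mid o)$ with respect to $\int Q_t(\cdot\mid o')P(do')$. Let $\varphi_t(o)=1$ if $\mathbb I\{S(o)>q_t\}=j$, and $\varphi_t(o)=w$ otherwise. By Fubini's theorem,
$$\Psi(\beta)=\mathbb E_P\prod_{t=1}^TM_t,\qquad M_t=\int f_t(Z_t,o)\varphi_t(o)\,\mu(do).$$
Put $\ell_i=\int f_t(Z_t,o)P_i(do)$. Almost surely,
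$$\alpha_0\ell_0+\alpha_1\ell_1=1,\qquad e^{-\epsilon}\le\ell_0/\ell_1\le e^\epsilon,\qquad\mathbb E_P[\ell_j\mid\text{past}]=1 .$$

**Step 3: positivity.** The sets $\{S\le q_t\}$ and $\{S\le q^*\}$ are nested. Hence, for some $\theta\in\{w,1\}$, we have $\varphi_t\ge\theta$ almost surely under $P_j$, and $\varphi_t\le\theta$ almost surely under $P_{1-j}$. It follows that
$$M_t\ge\theta\big((1+\beta)\ell_j-\beta\ell_{1-j}\big)\ge w(1+\beta-\beta e^\epsilon)e^{-\epsilon}>0 .$$
The value of $M_t$ with $q^*$ in place of $q_t$ is $M_t^*=(1+\beta)\ell_j-\beta w\ell_{1-j}$, and it obeys the same lower bound. Moreover,
$$M_t^*\ge(1+\beta-\beta we^\epsilon)\ell_j,\qquad|M_t-M_t^*|\le\frac{(1+\beta)e^\epsilon}{\min\{\alpha_0,\alpha_1\}}\,|F(q_t)-(1-\alpha)| .$$
So, for a finite constant $C=C(\alpha,\epsilon,\beta,w)$,
$$\log M_t\ge\log(1+\beta-\beta we^\epsilon)+\log\ell_j-C\,|F(q_t)-(1-\alpha)| . \tag{5}$$

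**Step 4: conclusion.** The variable $\ell_j$ has conditional mean one. It lies between $1/(\alpha_j+\alpha_{1-j}e^{\epsilon})$ and $1/(\alpha_j+\alpha_{1-j}e^{-\epsilon})$. By concavity, $\mathbb E\log\ell_j$ is smallest when $\ell_j$ takes only these two values. That is its law under Algorithm 1 at $q^*$, for which $\mathbb E\log\ell_j=-D_j$.

Jensen's inequality, (4) and (5) now give
$$\frac CT\sum_{t=1}^T\mathbb E|F(q_t)-(1-\alpha)|\ \ge\ \log\frac{1+\beta-\beta we^\epsilon}{\bar a+w}-D_j .$$
If $a<e^{-D_1}$, the right side is positive for $j=1$, $\beta=0$ and small $w$. If (3) fails for some $j$, the right side is positive for $\beta$ close to $1/(e^\epsilon-1)$ and small $w$, because $1+1/(e^\epsilon-1)=(1-\delta)/r$. $\square$

### A.2 An auxiliary inequality

For $z>0$, let
$$g_0(z)=1-\delta+\delta z,\qquad g_1(z)=\delta+(1-\delta)z,\qquad\psi_j(z)=g_j(z)z^{-c}.$$
Thus $\psi_j(z)=\mathbb E[z^{L-c}\mid b=j]$. The function $\psi_j$ has minimum value $e^{-D_j}$, attained at $z_j$, where
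$$z_0=\frac{e^\epsilon c}{1-c}>1,\qquad z_1=\frac{e^{-\epsilon}c}{1-c}\in[e^{-2\epsilon},1).$$
For $a\in(0,1)$, define
$$\Phi_a(z)=\frac a{\psi_1(z)}+\frac{1-a}{\psi_0(z)},\qquad\pi_a(z)=\frac{a\,g_0(z)}{a\,g_0(z)+(1-a)g_1(z)} .$$
The map $\pi_a$ has a negative derivative, takes values in $(0,1)$, and satisfies $\pi_a(1)=a$. By substitution,
$$p=\pi_a(z)\quad\Longrightarrow\quad p_j\psi_j(z)/a_j=1/\Phi_a(z)\quad(j=0,1). \tag{6}$$

**Lemma A.1.** *(i) If $a\ge\alpha$ and $ae^{D_1}\ge1$, then $\Phi_a>1$ on $[z_1,1)$. If in addition $a=\alpha$, then $\Phi_\alpha(1)=1$, $\Phi_\alpha'(1)=0$ and $\Phi_\alpha''(1)>0$.*

*(ii) If $(1-\alpha)e^{D_0}\ge1$, then $\Phi_\alpha>1$ on $(1,z_0]$.*

*Proof.* Define the real number $\nu$ by $a(1-\delta)+(1-a)\nu=c$. Then $\nu\le\delta$, with equality if $a=\alpha$. Let
$$\tilde g(z)=1-\nu+\nu z,\qquad \tilde\Phi(z)=z^c\Big(\frac a{g_1(z)}+\frac{1-a}{\tilde g(z)}\Big).$$
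On $(0,1]$ we have $\tilde g\ge g_0$, and so $\tilde\Phi\le\Phi_a$. Differentiation gives $\tilde\Phi(1)=1$, $\tilde\Phi'(1)=0$ and
$$\tilde\Phi''(1)=\frac{a(1-\delta-c)^2}{1-a}-a\delta(1-\delta)-(1-a)\nu(1-\nu).$$
The strict form of Jensen's inequality gives
$$\frac1a\le e^{D_1}<1+\frac{(1-\delta-c)^2}{\delta(1-\delta)} .$$
Hence the first term of $\tilde\Phi''(1)$ exceeds $\delta(1-\delta)$. Since $\nu(1-\nu)\le\delta(1-\delta)$, we obtain $\tilde\Phi''(1)>0$.

Now consider
$$G(z)=z^c\big(a\tilde g+(1-a)g_1\big)-g_1\tilde g=g_1\tilde g\,(\tilde\Phi-1).$$
It is a nontrivial combination of the five powers $1,z^c,z,z^{1+c},z^2$. By repeated use of Rolle's theorem, it has at most four positive zeros, counted with multiplicity.

There is a double zero at $1$. There is another zero in $(0,z_1)$, because $G(0+)<0$ and $\tilde\Phi(z_1)>ae^{D_1}\ge1$. As $G$ is positive at $z_1$ and just to the left of $1$, a zero in $(z_1,1)$ would add at least two to the count. So there is none, and (i) follows.

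Replacing $(\alpha,c,z)$ by $(1-\alpha,1-c,1/z)$ exchanges $\psi_0$ and $\psi_1$, which gives (ii). $\square$

### A.3 Proof of Proposition 3.4

**Efficiency.** Let $p\in I=(\alpha-2\gamma,\alpha-\gamma)$. The answers have mean at most $c-r\gamma$. By Hoeffding's inequality, the gate is closed with probability at most $e^{-nr^2\gamma^2/2}\le\eta/2$. By Hoeffding's lemma, $e^{8r\gamma V_t}$ is a supermartingale. So $V_t$ ever exceeds $v_0$ with probability at most $e^{-8r\gamma v_0}=\eta/2$.

**Validity.** If $p\le a$, then $E_t\le b_t$ gives the required domination. Let $p>a$. We claim that some $z\in[z_1,1]$ satisfies
$$p_j\psi_j(z)\le a_j,\qquad j=0,1. \tag{7}$$
If $p\le\pi_a(z_1)$, take $z=\pi_a^{-1}(p)$ and apply (6) and Lemma A.1. Otherwise take $z=z_1$. The inequality for $j=0$ then only improves as $p$ increases, and the one for $j=1$ holds because $pe^{-D_1}\le a$.

Suppose that the gate is open, and let $\tau$ be the first $t$ with $V_t>v_0$. Let $\tilde E_t=b_t$ for $t\le\tau$, and let the later $\tilde E_t$ be fresh Bernoulli($a$) variables. For any pattern $j_1,\dots,j_T$,
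$$\frac{\Pr(\tilde E_1=j_1,\dots,\tilde E_T=j_T)}{\prod_{t\le T}a_{j_t}}=\mathbb E'\prod_{t\le\tau\wedge T}\frac{p_{j_t}}{a_{j_t}},$$
where under $\mathbb E'$ the $L_t$ are independent randomized responses to the $j_t$.

By (7), the process $z^{V_t}\prod_{s\le t}(p_{j_s}/a_{j_s})$ is a supermartingale under $\mathbb E'$. Also $V_{\tau\wedge T}\le v_0+1$ and $e^{-2\epsilon}\le z\le1$. Optional stopping therefore bounds the displayed ratio by $e^{2\epsilon(v_0+1)}$.

Since $p>\alpha$, the gate opens with probability $\chi\le e^{-nr^2\gamma^2/2}\le e^{-2\epsilon(v_0+1)}$. Thus
$$\mathrm{Bernoulli}(a)^{\otimes\mathbb N}-\chi\,\mathrm{Law}(\tilde E)$$
is nonnegative on cylinders, and hence is a nonnegative measure of mass $1-\chi$.

Set $\xi=\tilde E$ if the gate is open. If it is closed, draw $\xi$ from the normalization of this measure. Then $\xi$ is i.i.d. Bernoulli($a$). It dominates the errors, because the threshold $+\infty$ never errs. $\square$

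### A.4 Proof of Proposition 3.5

Let $J=[p_-,p_+]=[-\delta/r,(1-\delta)/r]$. This is the set of $p$ for which $\delta+rp\in[0,1]$, and it contains $[0,1]$. Let $\mathcal R$ be the ring of real rational functions of $p$ with no pole in $J$. A function is called *positive* if it is strictly positive on all of $J$. The dependence on $p$ is usually suppressed.

**Step 1: the polynomial $z$.** We construct a positive polynomial $z=z(p)$ such that $z-1$ has a simple zero at $\alpha$ and no other zero in $J$. We also require that $\lambda_j:=p_jg_j(z)/\alpha_j$ satisfy
$$\lambda_j\le z^c\ \text{ on }J,\qquad\lambda_1-\lambda_0=O(|p-\alpha|^3). \tag{8}$$

Let $\bar z=\pi_\alpha^{-1}$ on $[\pi_\alpha(z_0),\pi_\alpha(z_1)]$. Extend it by $z_0$ to the left and by $z_1$ to the right. Consider the two slacks $1-p_j\psi_j(\bar z)/\alpha_j$.

- On the middle piece, both equal $1-1/\Phi_\alpha(\bar z)$. By (3) and Lemma A.1, this is positive except for a zero of order exactly two at $\alpha$.
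- On the right piece, the slack for $j=0$ is increasing. The slack for $j=1$ is $1-pe^{-D_1}/\alpha$, which is strictly decreasing and, by (3), nonnegative at $p_+$.
- The left piece is symmetric, since $1-p_-=(1-\delta)/r$.

Put $\Omega=(p-\alpha)^3(p-p_-)(p-p_+)$. Then both slacks, and also $|\bar z-1|$, are at least a positive constant times $|\Omega|$.

The function $\bar z$ is continuous on $J$, and analytic near $\alpha$ and $p_\pm$. After subtracting a Hermite interpolation polynomial, it becomes $\Omega$ times a continuous function. By the Weierstrass theorem, for every $\kappa'>0$ there is a polynomial $z$ with $|z-\bar z|\le\kappa'|\Omega|$. For small $\kappa'$, this $z$ has all the required properties. The second part of (8) holds because, by (6), $\bar z$ makes $\lambda_0$ and $\lambda_1$ equal near $\alpha$.

Fix this $z$, and put
$$u=\log z,\qquad\rho=\frac{z-1}{z+1}=\tanh(u/2)\in\mathcal R .$$
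Below, $C$, $C_0$ and $C_1$ denote constants that depend only on $\alpha$, $\epsilon$ and $z$.

**Step 2: dice and moves.** Let $R_1,\dots,R_n\in\mathcal R$ be positive. Then a finite-state procedure can read answers and return $i$ with probability $R_i/\sum_kR_k$, in finite expected time, for every $p\in[0,1]$. We recall the construction of Mossel and Peres [2005].

Clear denominators, so that the $R_i$ are polynomials in $\theta=\delta+rp=\Pr(L=1)$, positive on $[0,1]$. By Bernstein's theorem (see Powers and Reznick [2000]), for all large $M$ we can write
$$R_i=\sum_k\beta_{ik}\binom Mk\theta^k(1-\theta)^{M-k}\quad\text{with all }\beta_{ik}>0 .$$
Rescale so that $\sum_i\beta_{ik}\le1$ for each $k$. Read $M$ answers, of which $k$ are ones. Return $i$ with probability $\beta_{ik}$, and otherwise repeat.

We call this procedure a *die*. A *$z$-coin* is a fixed die that shows heads with probability $z/(1+z)$. Let $C_0$ be the expected number of answers it reads at $p=\alpha$.

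A *move* is a finite-state procedure of finite expected length. It consists of some idle rounds followed by one *final round*, whose threshold lies in $\{-\infty,q,+\infty\}$. It then returns a bounded integer $d$. Dice are rolled on the answers of the idle rounds. Let $k_j(d)$ be the probability that the move returns $d$ and that its final round has error $j$. For all the moves below, $k_j(d)\in\mathcal R$.

The *transform* of a move is $\Theta_j=\sum_dk_j(d)z^d$. The move has *multiplier* $H$ if $\Theta_j=\alpha_jH$ for $j=0,1$.

**Step 3: repairing a move.**

**Lemma A.2.** *Let a move have transform $\Theta_j$, and let $H\in\mathcal R$ be positive with $H(\alpha)=1$. Suppose that $h_j=(\alpha_jH-\Theta_j)/\rho^2$ belongs to $\mathcal R$ and is positive for $j=0,1$. Then for each $\zeta\in(0,1)$ there is a repair move with the following properties.*

*(i) Running the given move with probability $1-\zeta$, and the repair move otherwise, gives a move with multiplier $H$.*

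*(ii) At $p=\alpha$, the expected length of the repair move, multiplied by $\zeta$, is at most $C_0(h_0(\alpha)+h_1(\alpha))+O(\zeta)$ as $\zeta\to0$.*

*Proof.* Fix constants $\vartheta\in(0,1)$ and $K_0$ with $H>\vartheta$ and $h_j<\alpha_jK_0$ on $J$. Put $\tilde H=(H-\vartheta)/(1-\vartheta)$. We use two procedures.

*The jump.* The ratio $(\log\tilde H)/u$ extends continuously to $J$. Choose an integer $n$ larger than its maximum modulus. Then
$$\frac{\tilde H-z^{-n}}{z^n-z^{-n}}$$
belongs to $\mathcal R$ and lies strictly between $0$ and $1$ on $J$, including at $\alpha$. Use a die to return $d=n$ with this probability, and $d=-n$ otherwise. This gives $\mathbb Ez^d=\tilde H$.

*The reset.* Let $A=(1-\zeta)K_0/(\zeta\vartheta)$ and $M=\lceil A\rceil+1$. Toss $M$ $z$-coins, and let $K$ be the number of heads. Independently, draw $i\in\{0,\dots,M\}$ with probability
$$2^{-M}\binom Mi\Big(1+A\,\frac{(2i-M)^2-M}{M(M-1)}\Big).$$
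These numbers sum to one, and they are nonnegative because $A\le M-1$. Return $d=i-K$.

Under the Binomial$(M,z/(1+z))$ law, $(2i-M)^2-M$ has mean $M(M-1)\rho^2$. Hence $\mathbb Ez^i=\big(\frac{1+z}2\big)^M(1+A\rho^2)$. Since $\mathbb Ez^{-K}=\big(\frac2{1+z}\big)^M$, the reset has $\mathbb Ez^d=1+A\rho^2$.

The repair move first draws $j$ with probability $\alpha_j$. Its final round will use the infinite threshold that forces error $j$. With probability $1-\vartheta$ it runs the jump. Otherwise it rolls a die with success probability $h_j/(\alpha_jK_0)$, runs the reset on success, and returns $0$ on failure. Its transform is
$$\alpha_j(1-\vartheta)\tilde H+\vartheta\Big(\alpha_j+\frac{Ah_j\rho^2}{K_0}\Big)=\alpha_jH+\frac{1-\zeta}\zeta\,h_j\rho^2 ,$$
which proves (i).

At $p=\alpha$, the reset is reached with probability $\vartheta(h_0(\alpha)+h_1(\alpha))/K_0$, and its expected length is at most $C_0(A+2)$. All other costs are independent of $\zeta$. This proves (ii). $\square$

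**Step 4: two moves.** Fix $\omega\in(0,1)$.

*The working move.* Start from a single round that issues $q$ and returns $d=L$. Its transform is $\alpha_j\lambda_j$. By (8), the function $(\lambda_1-\lambda_0)/\rho^2$ belongs to $\mathcal R$ and vanishes at $\alpha$. Choose a polynomial $f$ with
$$0<f-\max\{0,(\lambda_1-\lambda_0)/\rho^2\}<\omega\quad\text{on }J,$$
and put $\lambda=\lambda_0+\rho^2f$. Each function $(\lambda-\lambda_j)/\rho^2$ is positive, and is at most $\omega$ at $\alpha$. Moreover, $\lambda(\alpha)=1$ and
$$0<\max\{\lambda_0,\lambda_1\}\le\lambda\le z^c+\omega\rho^2 . \tag{9}$$
Lemma A.2 yields a *working move* with multiplier $\lambda$. It issues $q$ with probability $1-\zeta$. Its expected length at $\alpha$ is at most $1+C_0\omega+O(\zeta)$.

*The closing move.* For a large integer $m$, we now build a short move with multiplier $H=\lambda^{-m}$.

Let $s=cu-\log\lambda$. By (9), $s\ge-C\omega u^2$. Together with $s(\alpha)=0$, this shows that $s'(\alpha)=0$, so $s/u^2$ is continuous on $J$. Choose $C_1$ so that
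$$\Gamma=\frac{s+C_1\omega\log\cosh(u/2)}{u^2}$$
is positive. Then choose $\sigma>0$ with $\Gamma(\alpha)-\omega<\sigma<\Gamma(\alpha)$.

Toss $M_1=\lceil C_1\omega m\rceil$ $z$-coins, and let $K$ be the number of heads. Form
$$-cm+M_1/2\pm\sqrt{2\sigma m}$$
with a fair random sign, and round it without bias to an adjacent integer $Y$. Return $d=Y-K$ after an idle final round. This move has transform $\alpha_j\Theta$, where
$$\Theta=e^{-cmu}\cosh(u/2)^{-M_1}\,\mathbb Ee^{uY'},\qquad Y'=Y+cm-M_1/2 .$$
The variable $Y'$ is centered and has variance at least $2\sigma m$. Hoeffding's lemma for the rounding, together with $\log\cosh x\le\min\{x^2/2,|x|\}$, gives
$$\log\mathbb Ee^{uY'}\le u^2/8+\min\{\sigma mu^2,\sqrt{2\sigma m}\,|u|\}.$$
Since $H=e^{-cmu+ms}$, the continuous function $\Delta=\log(H/\Theta)/u^2$ satisfies
$$\Delta\ge m\Gamma-\frac18-\min\Big\{\sigma m,\frac{\sqrt{2\sigma m}}{|u|}\Big\},\qquad\Delta(\alpha)\le m\Gamma(\alpha)+\frac18-\sigma m\le\omega m+\frac18 .$$

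On a fixed neighborhood of $\alpha$, the function $\Gamma-\sigma$ is bounded below by a positive constant. Outside that neighborhood, so are $\Gamma$ and $|u|$. Hence $\Delta$ is positive for all large $m$. Fix such an $m\ge1/\omega$.

Then $(H-\Theta)/\rho^2$ belongs to $\mathcal R$, is positive, and equals $4\Delta(\alpha)$ at $\alpha$. Lemma A.2 yields a *closing move* with multiplier $\lambda^{-m}$. Its expected length at $\alpha$ is at most $C\omega m+O(\zeta)$.

Finally, fix $\zeta\le\omega$ so small that both $O(\zeta)$ terms are at most $\omega$. A *cycle* consists of $m$ working moves and one closing move. At $p=\alpha$,
$$\mathbb E[\text{rounds in a cycle}]\le(1+C\omega)m,\qquad\mathbb E[\text{rounds in a cycle that issue }q]\ge(1-\omega)m . \tag{10}$$

**Step 5: an infinite balanced network.** The nodes are the pairs $v=(x,i)$ with $x\in\mathbb Z$ and $0\le i\le m$. They have weights
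$$W(x,i)=z^{-x}\lambda^i .$$
Node $(x,i)$ runs the working move if $i<m$, and the closing move if $i=m$. It then passes to $(x+d,\ i+1\bmod(m+1))$.

Let $F_j(v,v')$ be $W(v)$ times the probability of passing from $v$ to $v'$ with final error $j$. The multipliers $\lambda$ and $\lambda^{-m}$ give the following identities in $\mathcal R$:
$$\sum_vF_j(v,v')=\alpha_jW(v'),\qquad\sum_{j,v'}F_j(v,v')=W(v). \tag{11}$$

Let $\phi(x)$ be the net flow, summed over $j$, from positions below $x$ to positions at least $x$. By (11), inflow equals outflow at every node, so $\phi(x+1)=\phi(x)$. By translation, $\phi(x+1)=\phi(x)/z$. Since $z\not\equiv1$, we conclude that $\phi(x)=0$ in $\mathcal R$.

**Step 6: truncation.** Let $n_0$ bound $|d|$ in both moves. Keep the nodes with $0\le x\le N$, where $N\ge2n_0$. We describe the change at the left end.

Call the nodes with $0\le x<n_0$ the *rim*, and let $W_{\rm rim}$ be their total weight. For a rim node $v$, let $\mathrm{in}_j(v)$ be the flow with error $j$ into $v$ from negative positions. Let $\mathrm{out}_j$ be the total flow with error $j$ from the rim to negative positions. Since $\phi(0)=0$,
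$$\sum_{j,v}\mathrm{in}_j(v)=\sum_j\mathrm{out}_j. \tag{12}$$

Add a new node, the *hub*. Choose a constant $A'>0$ and then a constant $B>0$, both large enough that the functions
$$R_j(v)=\mathrm{in}_j(v)+\alpha_jA'W(v)\quad(v\text{ in the rim}),\qquad R_j(\mathrm{hub})=\alpha_j(B-A'W_{\rm rim})-\mathrm{out}_j$$
are all positive. By (12), they sum to $B$. Modify the network as follows.

- A rim node $v$ receives weight $(1+A')W(v)$. With probability $1/(1+A')$ it runs its usual move, with negative destinations redirected to the hub. Otherwise it idles for one round and passes to the hub.
- The hub receives weight $B$. It rolls a die to select a pair $(v',j)$ with probability $R_j(v')/B$. It then forces error $j$ in a final round and passes to $v'$.

The inflow with error $j$ at a rim node is now
$$\alpha_jW(v)-\mathrm{in}_j(v)+R_j(v)=\alpha_j(1+A')W(v).$$
At the hub it is
$$\mathrm{out}_j+\alpha_jA'W_{\rm rim}+R_j(\mathrm{hub})=\alpha_jB .$$
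So (11) still holds at these nodes.

Treat the right end in the same way with a second hub, after factoring $z^{-N}$ out of all the weights and flows there. The constants and dice at both ends do not depend on $N$.

**Step 7: independence of the errors.** Fix $p\in[0,1]$. Round by round, the network is a finite Markov chain. Its states are the nodes and the reachable internal states of their procedures, where each node has its own copy of its procedure.

Give an internal state the weight of its node times the expected number of visits to it during one call. All weights are then positive. Let $\Pi_j(y,y')$ be the probability of a one-round transition from $y$ to $y'$ with error $j$. We have
$$\sum_yW(y)\,\Pi_j(y,y')=\alpha_jW(y')\qquad\text{for all }y'\text{ and }j. \tag{13}$$
For a node $y'$, this is (11). An internal state $y'$ has total inflow $W(y')$ by the definition of its weight. It is entered only through idle rounds, whose errors are independent of the transition, so (13) holds there too.

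Suppose that the current state has law proportional to $W$ and is independent of the past errors. By (13), the next error is Bernoulli($\alpha$) and the next state again has law proportional to $W$. These two are independent of each other and of the past errors. By induction, the chain started from $W$ has i.i.d. Bernoulli($\alpha$) errors.

**Step 8: efficiency and preparation.** At $p=\alpha$ we have $z=\lambda=1$. The total weight is therefore $N+1$ times the expected length of a cycle, plus a term that does not depend on $N$. By (10), for large $N$ the stationary probability of issuing $q$ is at least $1-C\omega$.

A transition depends on the user only through $L$, and $\Pr(L=1)\in[\delta,1-\delta]$. So the set of possible transitions is the same for all $p\in[0,1]$. A positive invariant measure exists, so the chain is a disjoint union of closed irreducible classes, each satisfying (13).

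Keep one class whose stationary probability of issuing $q$ at $p=\alpha$ is at least $1-C\omega$. Its stationary law is unique, proportional to $W$, and continuous in $p$. That probability is therefore at least $1-2C\omega$ on an open interval around $\alpha$. Taking $\omega$ small, and shrinking the interval if necessary, gives $\eta$-efficiency.

It remains to prepare an exactly stationary state without knowing $p$. We use the Markov chain tree theorem (see Crank and Fill [2002]). For an irreducible finite chain, the stationary probability of $y$ is proportional to the sum, over spanning trees directed toward $y$, of the product of the transition probabilities along the edges.

One *attempt* chooses a root $y$ uniformly. For every other state, it reads one fresh answer and simulates one transition out of that state. It accepts $y$ if the resulting arrows form a tree directed toward $y$. Repeat until an attempt is accepted.

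By the tree theorem, the accepted root has the stationary law. The attempts are i.i.d. and of equal length, so the root is independent of the number of answers read. This completes the proof. $\square$

### A.5 Proof of Proposition 3.6

**The search.** Write $I_k=(m_k-3\gamma_k,m_k+3\gamma_k)$. List the rational numbers so that each appears infinitely often. For the $i$th candidate $q$, use enough fresh inquiries at $q$ to estimate $P(S>q)$ with error below $\gamma_k$, except with probability $2^{-k-i}$. The estimate is $(\bar L-\delta)/r$, and Hoeffding's inequality gives a sufficient sample size that does not depend on $P$. Accept the first candidate whose estimate is within $2\gamma_k$ of $m_k$.

**Privacy.** Each user answers at most one call of Algorithm 1.

**Validity.** Let $\mathcal G$ be generated by the set of background rounds, the pilots, and the completion times of the jobs. Each preparation reads fresh answers, and its duration is independent of the state it produces. Later jobs do not use that state.

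Given $\mathcal G$, the prepared states are therefore independent and have their prescribed laws. The users in non-background rounds and the idle coins are independent of these states and of $\mathcal G$.

So, given $\mathcal G$, the error sequence is a fixed interleaving of independent sequences. These are the idle coins of Algorithm 3 and initial segments of the running errors of the calibrators. Each sequence is i.i.d. Bernoulli($\alpha$), or is dominated by i.i.d. Bernoulli($a$) variables, and so the same holds for their interleaving. This argument also covers laws for which some search never ends.

**Consistency.** Let $F$ be continuous. For each $k$, some rational number has miscoverage within $\gamma_k$ of $m_k$, and it is tested infinitely often. There are infinitely many background rounds almost surely. Hence every job ends, and the index $k(t)$ of the active calibrator tends to infinity almost surely.

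The $k$th pilot has miscoverage outside $I_k$ with probability at most $2^{-k}$. By the Borel–Cantelli lemma, this happens only finitely often almost surely.

Given $\mathcal G$, consider a non-background round $t$ whose pilot has miscoverage in $I_{k(t)}$. With probability at least $1-1/k(t)$, it satisfies $|F(q_t)-(1-\alpha)|<1/k(t)$. Since round $t$ is a background round with probability $t^{-1/2}$, we conclude that $F(q_t)\to1-\alpha$ in probability. $\square$
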